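# The rank of feedback operators on labelled conditional distributions, with applications to mean field control on arbitrary graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mekkaoui, Pham and Warin approximate operators on probability measures with a prescribed label marginal by sums of $r$ branch–trunk products. We ask how large $r$ must be when the operator is the optimal feedback of a nonlinear mean field control problem and the graphon is only measurable.

For pairwise interaction costs of strength $\Lambda$ and noise level $\sigma$, the worst-case mean-square error is $r^{-\Gamma(\pi\sigma^2/\Lambda)+o(1)}$, where $\Gamma$ is a universal function. The exponent has a phase transition. It equals $1$ exactly when $\sigma^2\ge\Lambda/\pi$, and it is of order $\sigma^2/\Lambda$ below this threshold. The upper bound is uniform over graphons and initial laws, is dimension-free, and needs no convexity. A single graphon and a single training measure attain the exponent at every noise level.

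As an application, polynomially many features and trunks give near-optimal controls for all initial laws at once. Grouping the labels into classes can only guarantee a logarithmic approximation rate.

## 1 Introduction

**Motivation.** A heterogeneous population can be described by the joint law of a label $u\in I=[0,1]$ and a state $x\in\mathbb R^d$. This law belongs to
$$\mathcal M_\lambda=\{\mu\in\mathcal P_2(I\times\mathbb R^d):\ \mathrm{pr}_1\sharp\mu=\lambda\},$$
where $\lambda$ is Lebesgue measure. Mekkaoui, Pham and Warin [16] introduced the DeepONetCyl architecture
$$(u,x,\mu)\longmapsto\sum_{k=1}^r\mathcal T_k(u,x)\,\mathcal B_k(\Phi_J(\mu)),\qquad\Phi_J(\mu)=\big(\langle\varphi_1,\mu\rangle,\dots,\langle\varphi_J,\mu\rangle\big).\tag{1.1}$$
They gave a universal approximation theorem for it and used it to compute optimal feedbacks.

Their theorem does not bound the rank $r$ or the number $J$ of features. In their experiments $r$ has little influence, although training is harder for an irregular graphon. Their control framework, however, allows coefficients that are merely measurable in the label. It is therefore natural to ask whether (1.1) has a rate of convergence valid for all graphons, and what that rate is.

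**Feedback operators on labelled conditional distributions.** We consider the dynamics
$$dX_t=\alpha_t\,dt+\sigma\,dW_t,\qquad(U,X_0)\sim\mu\in\mathcal M_\lambda,$$
with $\sigma>0$, and the cost
$$\begin{aligned}\mathcal J(\mu,\alpha)={}&\mathbb E\Big[\int_0^T\big(\tfrac12|\alpha_t|^2+f(U,X_t)\big)dt+g(U,X_T)\Big]\\&+\frac12\sum_j\kappa_j\int\mathbb E\big[G_j(U,\tilde U)\,\psi_j(X_t)\,\psi_j(\tilde X_t)\big]\,\tau_j(dt).\end{aligned}\tag{1.2}$$
Here $(\tilde U,\tilde X)$ is an independent copy of $(U,X)$, and $|\psi_j|\le1$. Each $G_j$ is a graphon, that is, a symmetric Borel map $I^2\to[0,1]$. Each of the countably many modes $j$ is either *running* ($\tau_j=dt/T$) or *terminal* ($\tau_j=\delta_T$). The weights $\kappa_j$ have arbitrary signs, so the problem need not be convex. The parameter that governs the answer is
$$\theta=\frac{\pi\sigma^2}{\Lambda},\qquad\text{where }\Lambda=\sum_j|\kappa_j|.$$

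**Our main contributions.**

1. We define a function $\Gamma$ that does not depend on the control problem. For every $\gamma<\Gamma(\theta)$, rank $r$ gives mean-square error at most $Cr^{-\gamma}$ on the optimal feedback. For $\theta>1$ the error is at most $C/r$. The constant does not depend on the graphons or on the training measure (Theorem 2.5).
2. We construct one graphon and one training measure for which the error is $r^{-\Gamma(\theta)+o(1)}$ for every $\theta$, however many features are used (Theorem 2.6).
3. We show that $\Gamma(\theta)=1$ if and only if $\theta\ge1$, and that $\theta\le\Gamma(\theta)\le1.86\,\theta$ for $\theta\le1$ (Lemma 2.4). At small noise, the worst-case rank needed for error $\varepsilon$ is thus $\varepsilon^{-\Theta(\Lambda/\sigma^2)}$.
4. We obtain polynomial rates in $J$ and $r$ for the value function and for the cost of the approximate control, uniformly on $\mathcal M_\lambda$ (Theorem 4.1). In contrast, grouping the labels into $n$ classes can leave an error $c/\log n$ on the feedback (Proposition 3.2).

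We do not have a closed formula for $\Gamma$ on $(0,1)$. It is given by a variational formula, together with explicit upper and lower bounds.

**Related work.** The architecture (1.1) combines DeepONet [14] with the cylindrical networks of [17]. Spectral lower bounds on the rank of a DeepONet appear in [12]. The rates of [20] for neural operators in optimal control depend on the intrinsic dimension of the family of problems.

Low-rank reductions of graphon problems have been developed for linear-quadratic models [8, 9, 11] and for graphon dynamical systems [15]. They rely on the spectrum of the graphon. The standard tool that applies to all graphons is weak regularity [7], which needs exponentially many classes [5]. We know of no earlier polynomial rate for nonlinear graphon control that is uniform over graphons.

Cohen and DeVore [3] showed that holomorphic maps transfer Kolmogorov widths $O(n^{-s})$, for $s>1$, with a loss of slightly more than one in the exponent. Their theorem does not apply here. Our maps are holomorphic for the supremum norm in the label, in which the interaction fields need not form a compact set. Even in $L^2(\lambda)$, their widths are only $O(n^{-1/2})$. We do borrow the estimate of Taylor coefficients from [3, 4].

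Low-rank approximation of functions of inner products is studied in [1, 19]. The dimension-free bound in [1, Theorem 3.8] concerns entire functions of exponential type. For a scalar sigmoid, the polynomial approximation in [18] gives a complexity whose exponent is proportional to the Lipschitz constant. This is the closest precedent for the order of our small-noise upper bound. We treat functions of infinitely many fields, and we identify the exact exponent and its threshold.

Finally, $\Gamma$ is the inverse of a quantity that can be read as a Rényi entangling rate of an Ising interaction. Our explicit upper bound on this rate adapts the argument of Childs, Leung, Verstraete and Vidal [2].

**Outline of the paper.** Section 2 states the two main theorems and proves the upper bound. Section 3 constructs the training data for the lower bounds. Section 4 treats the value function and near-optimal controls. The properties of $\Gamma$ and the control-theoretic lemmas are proved in the appendices.

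**Notations.**

- The singular values of a finite-rank operator $M$ are $\varsigma_1(M)\ge\varsigma_2(M)\ge\cdots$, and $\|M\|_p=(\sum_k\varsigma_k^p)^{1/p}$. The exponents $p$ and $\gamma$ are always linked by $p=2/(1+\gamma)$.
- $H(\cdot\,|\,\cdot)$ is relative entropy, and $\mathbb W_\mu$ is the law of $(U,X)$ when $\alpha=0$.
- Constants $c,C>0$ may depend on $\gamma,\sigma,T$ and on the numerical bounds assumed on the data. They do not depend on the graphons, on $d$, on $\mu$, or on the training measure.

## 2 Operator learning of the optimal feedback

### 2.1 The feedback operator

Controls are progressively measurable processes with $\mathbb E\int_0^T|\alpha_t|^2dt<\infty$. They may be defined on any filtered space that carries a Brownian motion $W$ and an $\mathcal F_0$-measurable pair $(U,X_0)\sim\mu$. The value function is $\mathcal V(\mu)=\inf_\alpha\mathcal J(\mu,\alpha)$.

**Assumption 2.1.**

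1. The functions $f,g$ are bounded and Borel, and $f$ is $C^1$ in $x$ with bounded gradient.
2. The $\psi_j$ are Borel and $|\psi_j|\le1$. There are numbers $L_j\ge1$ such that, for every running mode, $\psi_j\in C^2$ and $|\nabla\psi_j|+|\Delta\psi_j|\le L_j$.
3. $\Lambda>0$ and $\sum_j(|\kappa_j|L_j^2)^{2/3}<\infty$.

This assumption holds throughout. By Fourier expansion, it covers every interaction $G(u,v)k(x-y)$ with $k$ smooth, even and periodic. We say that the *terminal data are smooth* if, in addition, $g$ is $C^1$ in $x$ with bounded gradient and each terminal $\psi_j$ is $C^1$ with $|\nabla\psi_j|\le L_j$.

An agent feels the population through a *price* $q=(q_j)$, with $q_j\in L^1(\tau_j;\mathbb C)$. We use the norms
$$|q|_0=\sum_j|\kappa_j|\,\|q_j\|_{L^1(\tau_j)},\qquad|q|_1=\sum_j|\kappa_j|L_j\|q_j\|_{L^1(\tau_j)}.$$
For $|q|_1<\infty$, a path $\mathrm x$ and $t<T$, set
$$S_t^q(u,\mathrm x)=\int_t^Tf(u,\mathrm x_s)\,ds+g(u,\mathrm x_T)+\sum_j\kappa_j\int_{[t,T]}q_j(s)\psi_j(\mathrm x_s)\,\tau_j(ds),$$
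$$Z^q(t,u,x)=\mathbb E\exp\Big(-\sigma^{-2}S^q_t\big(u,x+\sigma(W_\cdot-W_t)\big)\Big),\qquad a^q=\sigma^2\frac{\nabla_xZ^q}{Z^q}.$$
We write $S^q=S^q_0$.

**Lemma 2.2.** *For fixed $(t,u,x)$, the maps $q\mapsto Z^q$ and $q\mapsto\nabla_xZ^q$ are continuous for $|\cdot|_1$ and entire on finite-dimensional subspaces. Let $A<\pi\sigma^2/2$ and $A'<\infty$. If $|\mathrm{Im}\,q|_0\le A$ and $|q|_1\le A'$, then*
$$C^{-1}\le\mathrm{Re}\,Z^q\le|Z^q|\le C,\qquad|a^q(t,u,x)|\le C(T-t)^{-1/2},$$
*where $C$ also depends on $A$ and $A'$. If the terminal data are smooth, then $|a^q|\le C$.*

Fix $\varpi(t)=C_0(T-t)^{-1/2}$ such that $|a^q|+\sigma^2/2\le\varpi$ for all real prices with $|q_j|\le1$. Let $\mathcal Q$ be the convex set of *price fields* $u\mapsto q(u)$ of the form
$$q_j(u,t)=\int_IG_j(u,v)\,m_j(v,t)\,dv,\tag{2.1}$$
where $m_j$ is Borel with values in $[-1,1]$ and, for running modes,
$$|m_j(v,t)-m_j(v,s)|\le L_j\int_s^t\varpi\qquad(s\le t).\tag{2.2}$$

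A law $P$ of $(U,X)$ *generates* the field (2.1) with $m_j(v,t)=\mathbb E^P[\psi_j(X_t)\,|\,U=v]$. The interaction term in (1.2) equals $\frac12\iint\mathcal K\,dP\,dP$ for the bounded symmetric kernel
$$\mathcal K\big((u,\mathrm x),(v,\mathrm y)\big)=\sum_j\kappa_jG_j(u,v)\int\psi_j(\mathrm x_t)\psi_j(\mathrm y_t)\,\tau_j(dt).$$
If $P$ generates $q$, then
$$S^0(u,\mathrm x)+\int\mathcal K\big((u,\mathrm x),\cdot\big)\,dP=S^{q(u)}(u,\mathrm x).\tag{2.3}$$

**Lemma 2.3.** *Let $\mu\in\mathcal M_\lambda$.*

1. *For $q\in\mathcal Q$, the feedback $\alpha_t=a^{q(U)}(t,U,X_t)$ defines a control. The law $P^q_\mu$ of $(U,X)$ satisfies*
$$\frac{dP_\mu^q}{d\mathbb W_\mu}=\frac{\exp(-\sigma^{-2}S^{q(U)})}{Z^{q(U)}(0,U,X_0)},\qquad\frac12\,\mathbb E\int_0^T|\alpha_t|^2dt=\sigma^2H(P^q_\mu\,|\,\mathbb W_\mu).\tag{2.4}$$
*The field generated by $P_\mu^q$ belongs to $\mathcal Q$.*
2. *An optimal control exists. Every optimal control is of this form, for a field $q\in\mathcal Q$ that is generated by $P^q_\mu$ itself.*

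Both lemmas are proved in Appendix B. The *optimal feedback operator* is
$$\mathfrak a(u,x,\mu)=a^{q(u)}(0,u,x),\qquad q\text{ an optimal price field for }\mu.$$
When there are several optimal fields, our results hold for every choice. Given a training measure $\rho$ on $\mathcal M_\lambda$, we only require the chosen $\mathfrak a$ to be Borel outside a $\rho$-null set. The best loss at rank $r$, in the sense of [16], is
$$\mathcal E_r(\rho)=\inf\int_{\mathcal M_\lambda}\Big\|\mathfrak a(\cdot,\cdot,\mu)-\sum_{k=1}^r\mathcal T_k\,\mathcal B_k(\Phi_J(\mu))\Big\|^2_{L^2(\mu)}\rho(d\mu).$$
The infimum is over all $J$, all bounded continuous features and all $\tanh$ networks. We take $\mathbb R^d$-valued trunks and scalar branches. The opposite convention changes $r$ by a factor of at most $d$.

### 2.2 Neural network approximation

Let $\mathcal S$ be the class of finite matrices
$$s_{kl}=\int_0^1\xi_k(v)\phi_l(v)\,dv,\qquad\xi_k,\phi_l:[0,1]\to[-1,1]\text{ Borel}.$$
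In each size, $\mathcal S$ is convex (concatenate the functions) and stable under $s\mapsto-s$.

A *test* consists of a number $\omega>0$, a matrix $s\in\mathcal S$, and positive probability vectors $(\lambda_k)$ and $(\rho_l)$. Its matrix is
$$M=\big(\sqrt{\lambda_k\rho_l}\;e^{\mathrm i\omega s_{kl}}\big)_{k,l}.$$
For $\gamma\ge0$, define
$$\mathcal R(\gamma)=\sup_{\text{tests}}\ \frac1\omega\log\|M\|_{2/(1+\gamma)}.\tag{2.5}$$

**Lemma 2.4.** *The function $\mathcal R$ is a convex increasing homeomorphism of $[0,1]$, and $\mathcal R=+\infty$ on $(1,\infty)$. For $0<\gamma<1$,*
$$0.539\,\gamma\ \le\ \sup_{\omega>0}\frac{\log(|\cos\omega|^p+|\sin\omega|^p)}{p\,\omega}\ \le\ \mathcal R(\gamma)\ \le\ \sup_{w>0}\frac{\sinh\gamma w}{\cosh w}.\tag{2.6}$$

The proof is in Appendix A. We set
$$\Gamma(\theta)=\mathcal R^{-1}\big(\min(\theta,1)\big).$$
Then $\Gamma(\theta)=1$ exactly when $\theta\ge1$. Convexity and (2.6) give $\theta\le\Gamma(\theta)\le1.86\,\theta$ on $[0,1]$. Since $\max_ww/\cosh w=0.6627\ldots$, we also have $1.50\le\Gamma'(0)\le1.86$.

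**Theorem 2.5.** *Let $\gamma\in(0,1]$ satisfy $\mathcal R(\gamma)<\theta$. Equivalently, let $0<\gamma<\Gamma(\theta)$, with $\gamma=1$ also allowed when $\theta>1$. For all graphons $G_j$ and all $r\ge1$, there are bounded Borel maps $T_1,\dots,T_r:I\times\mathbb R^d\to\mathbb R^d$ such that*
$$\sup_{\mu\in\mathcal M_\lambda}\ \inf_{\beta\in\mathbb R^r}\Big\|\mathfrak a(\cdot,\cdot,\mu)-\sum_{k=1}^r\beta_kT_k\Big\|_{L^2(\mu)}^2\le Cr^{-\gamma}.$$
*Moreover, $\mathcal E_r(\rho)\le Cr^{-\gamma}$ for every training measure $\rho$.*

For the converse we use the *binary model*: $d=1$, $f=g=0$, and a single terminal mode with $\psi=\mathrm{sgn}$ and $\kappa=\Lambda$.

**Theorem 2.6.** *There are a graphon $G^\star$ and a training measure $\rho^\star$, both independent of $(\sigma,T,\Lambda)$, such that in the binary model*
$$\lim_{r\to\infty}\frac{\log\mathcal E_r(\rho^\star)}{\log r}=-\Gamma\Big(\frac{\pi\sigma^2}{\Lambda}\Big).$$
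*This remains true if the trunks are arbitrary Borel functions and the branches are arbitrary functions of $\mu$.*

**Remark 2.7.** The graphon $G^\star$ is very irregular, so Theorem 2.6 does not conflict with the experiments in [16]. The threshold comes from the complex zeros of the one-agent partition function $Z^q$. The marginal constraint is what allows a single norm, that of $L^2(\lambda)$, to control the error under every $\mu$.

### 2.3 Holomorphic functions of graphon fields

Let $(G^n)_{n\ge1}$ be graphons. Let $\mathcal Y$ be the set of sequences $y(\cdot)=(y_n(\cdot))_{n\ge1}$ with
$$y_n(u)=2\int_IG^n(u,v)\phi_n(v)\,dv,\qquad\phi_n:I\to[-1,1]\text{ Borel}.$$
Let $h(z,y)$ take values in a Euclidean space. Here $y\in[-2,2]^{\mathbb N}$, and $z=(u,z')$ consists of a label and of further variables. We assume that $h$ is Borel in $z$.

Given $\theta',K>0$ and a positive sequence $b$, we call $h$ *$(\theta',b,K)$-holomorphic* if the following hold for every $z$:

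- $h(z,y)=\lim_{N\to\infty}h(z,y_1,\dots,y_N,0,\dots)$ for all $y$;
- for each $N$, the map $(y_1,\dots,y_N)\mapsto h(z,y_1,\dots,y_N,0,\dots)$ extends holomorphically, with norm at most $K$, to
$$\mathcal O_N=\Big\{y+y'\in\mathbb C^N:\ |\mathrm{Re}\,y_n|<4,\ \ |\mathrm{Im}\,y_n|<\theta',\ \ \sum_nb_n|y'_n|<1\Big\}.$$

**Proposition 2.8.** *Let $h$ be $(\theta',b,K)$-holomorphic with $\sum_nb_n^{2/3}<\infty$. Let $\gamma\in(0,1]$ satisfy $\mathcal R(\gamma)<\theta'$. For every $r\ge1$, there are bounded Borel functions $T_1,\dots,T_r$ and a bounded set $\mathsf B\subset\mathbb R^r$ with the following property. For each $y\in\mathcal Y$, there are $\beta\in\mathsf B$ and $\Delta\in L^2(\lambda)$ such that*
$$\Big|h(z,y(u))-\sum_{k=1}^r\beta_kT_k(z)\Big|\le\Delta(u)\quad\text{for all }z=(u,z'),\qquad\|\Delta\|_{L^2(\lambda)}\le Cr^{-\gamma/2}.$$
*The constant $C$ depends only on $\theta',b,K$ and $\gamma$.*

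*Proof.* **Step n°1: Separation of the variables $z$ and $y$.**

Choose $N_0$ such that $\sum_{n>N_0}(2eb_n)^{2/3}\le\frac12$. In particular, $3\sum_{n>N_0}b_n<1$.

Let $\chi$ be the conformal map from the rectangle $\{|\mathrm{Re}\,\zeta|<4,\ |\mathrm{Im}\,\zeta|<\theta'\}$ onto the unit disc with $\chi(0)=0$ and $\chi'(0)>0$. It is real on the real axis. Fix $\theta''\in(\mathcal R(\gamma),\theta')$ and set
$$\mathcal D=\{|\mathrm{Re}\,\zeta|\le3,\ |\mathrm{Im}\,\zeta|\le\theta''\},\qquad\eta=\max_{\mathcal D}|\chi|<1.$$
Split a finitely supported multi-index as $\nu=(\nu',\nu'')$, according to whether $n\le N_0$ or $n>N_0$. Put
$$P_\nu(y)=\prod_{n\le N_0}\chi(y_n)^{\nu_n}\prod_{n>N_0}y_n^{\nu_n},\qquad A_\nu=\eta^{|\nu'|}\,2^{|\nu''|}.$$
Then $|P_\nu|\le A_\nu$ on $[-2,2]^{\mathbb N}$.

Let $h_\nu(z)$ be the Taylor coefficients of $h$ in the variables $\chi(y_1),\dots,\chi(y_{N_0}),y_{N_0+1},\dots$. They are real and Borel in $z$. As in [3, 4], apply Cauchy's inequality with radius $1$ for $n\le N_0$, and with radius $\nu_n/(|\nu''|b_n)$ for each $n>N_0$ such that $\nu_n>0$. Using $k!\le k^k\le e^kk!$, we get
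$$|h_\nu(z)|\le K_\nu:=K\,\frac{|\nu''|!}{\nu''!}\,(eb)^{\nu''}.$$
Set $w_\nu=A_\nu K_\nu$. Multinomial coefficients are at least $1$, so the multinomial theorem gives
$$\Sigma:=\sum_\nu w_\nu^{2/3}\le\frac{K^{2/3}}{(1-\eta^{2/3})^{N_0}}\sum_{k\ge0}\Big(\sum_{n>N_0}(2eb_n)^{2/3}\Big)^k<\infty.\tag{2.7}$$
For finitely supported $y\in[-2,2]^{\mathbb N}$ the Taylor series converges to $h$, because the radii $1$ for $n\le N_0$ and $3$ for $n>N_0$ are admissible. Since $\sum_\nu w_\nu<\infty$, we may pass to the limit and obtain
$$h(z,y)=\sum_\nu h_\nu(z)P_\nu(y),\qquad y\in[-2,2]^{\mathbb N}.\tag{2.8}$$

**Step n°2: A Schatten bound for each $P_\nu$.**

Take $y^1,\dots,y^L\in\mathcal Y$ and a probability vector $(\rho_l)$. For a function $F$ of finitely many coordinates, let $[F]:\mathbb C^L\to L^2(\lambda)$ be the operator with columns $\sqrt{\rho_l}\,F(y^l(\cdot))$. We claim that
$$\|[P_\nu]\|_p\le CA_\nu.\tag{2.9}$$

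Averaging $G^n(u,v)$ in $u$ over finer and finer dyadic cells changes the $L$ columns of $[P_\nu]$ by $o(1)$ in $L^2(\lambda)$. Symmetry of $G^n$ plays no role here. We may therefore assume that the $G^n$ are constant in $u$ on finitely many cells, of lengths $\lambda_k$. On cell $k$,
$$y^l_n=\bar y_n^{\,l}+s^n_{kl},\qquad\bar y^{\,l}_n=\int\phi^l_n\in[-1,1],\qquad s^n_{kl}=\int(2G^n(u,v)-1)\,\phi_n^l(v)\,dv,$$
and $s^n\in\mathcal S$.

Let $\omega\in\mathbb R^{N_0}$ and write $|\omega|=\sum_n|\omega_n|$. Then $\sum_n\omega_ns^n=|\omega|\,s$ for some $s\in\mathcal S$. The numbers $\bar y_n^{\,l}$ only multiply the columns of $[e^{\mathrm i\omega\cdot y}]$ by phases. Hence (2.5) gives $\|[e^{\mathrm i\omega\cdot y}]\|_p\le e^{\mathcal R(\gamma)|\omega|}$.

Entrywise multiplication by a matrix of $\mathcal S$ is an average of maps $M\mapsto DMD'$, where $D$ and $D'$ are diagonal contractions. Since $p\ge1$, it does not increase $\|\cdot\|_p$. Therefore, for every multi-index $m$,
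$$\|[y^me^{\mathrm i\omega\cdot y}]\|_p\le2^{|m|}\,e^{\mathcal R(\gamma)|\omega|}.\tag{2.10}$$

Now write Cauchy's formula on $\partial\mathcal D$ for $\chi(y)^k$, with $y\in[-2,2]$. On the vertical sides, and on the horizontal sides $\mathrm{Im}\,\zeta=\pm\theta''$, use respectively
$$\frac1{\zeta-y}=\sum_{m\ge0}\frac{y^m}{\zeta^{m+1}},\qquad\frac1{\zeta-y}=\mp\mathrm i\int_0^\infty e^{\pm\mathrm i\omega(\zeta-y)}d\omega.$$
This gives
$$\chi(y)^k=\sum_{m\ge0}c_{k,m}\,y^m+\int_{\mathbb R}c_k(\omega)e^{\mathrm i\omega y}d\omega,\qquad|c_{k,m}|\le C\eta^k3^{-m},\quad|c_k(\omega)|\le C\eta^ke^{-\theta''|\omega|}.$$
Insert this into the first $N_0$ factors of $P_\nu$ and apply (2.10) to each term. The sums converge because $2<3$, and the integrals converge because $\mathcal R(\gamma)<\theta''$. This proves (2.9).

**Step n°3: One subspace for all fields.**

For any finite-rank operator $M$ and any $m\ge0$,
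$$\sum_{k>m}\varsigma_k^2\le\varsigma_{m+1}^{2-p}\,\|M\|_p^p\le\|M\|_p^2\,(m+1)^{-\gamma}.$$
Put $F_l=P_\nu(y^l(\cdot))$. Let $Q$ range over the symmetric operators on the real span of $F_1,\dots,F_L$ such that $0\le Q\le1$ and $\mathrm{tr}\,Q\le m$. By the minimax theorem and (2.9),
$$\min_Q\max_l\langle F_l,(1-Q)F_l\rangle=\max_{(\rho_l)}\sum_{k>m}\varsigma_k([P_\nu])^2\le CA_\nu^2(m+1)^{-\gamma}.$$
For a minimizer $Q$, let $\Pi$ be its spectral projection on $[\frac12,1]$. It has rank at most $2m$, and $1-\Pi\le2(1-Q)$.

The set $\{P_\nu(y(\cdot)):y\in\mathcal Y\}$ is precompact in $L^2(\lambda)$. Indeed, graphons define compact operators, and $P_\nu$ is a Lipschitz function of finitely many coordinates. Apply the previous bound to a sufficiently fine finite net of this set, with $\lfloor m/2\rfloor$ in place of $m$. For each $m\ge0$ we obtain an orthogonal projection $\Pi_{\nu,m}$ of rank at most $m$ such that
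$$\sup_{y\in\mathcal Y}\|(1-\Pi_{\nu,m})P_\nu(y(\cdot))\|_{L^2(\lambda)}\le CA_\nu(m+1)^{-\gamma/2}.\tag{2.11}$$
After a small perturbation, we may assume that its range consists of continuous functions.

**Step n°4: Allocation of the rank.**

Set $m_\nu=\lfloor r\,w_\nu^{2/3}/\Sigma\rfloor$, so that $\sum_\nu m_\nu\le r$. As trunks, take the products of $h_\nu(z)$ with the elements of an orthonormal basis of the range of $\Pi_{\nu,m_\nu}$. As coefficients, take the coordinates of $P_\nu(y(\cdot))$ in that basis. They are bounded by $A_\nu$.

By (2.8), the error is at most
$$\Delta=\sum_\nu K_\nu\,\big|(1-\Pi_{\nu,m_\nu})P_\nu(y(\cdot))\big|.$$
By (2.11),
$$\|\Delta\|_{L^2(\lambda)}\le C\sum_\nu w_\nu(m_\nu+1)^{-\gamma/2}\le C\Big(\frac\Sigma r\Big)^{\gamma/2}\sum_\nu w_\nu^{1-\gamma/3}.$$
The last sum is finite by (2.7), since $1-\gamma/3\ge2/3$. ∎

### 2.4 Proof of Theorem 2.5

Fix $\theta'\in(\mathcal R(\gamma),\theta)$.

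**Step n°1: Coordinates on $\mathcal Q$.**

We expand the functions $m_j$ in a Haar system in time, starting at generation $k_0$. For a dyadic interval $D\subset[0,T]$, let $\mathsf h_D$ equal $+1$ and $-1$ on the two halves of $D$, and $0$ elsewhere. Write $\varpi(D)=\int_D\varpi$. Consider the following prices $\mathbf e$, each supported on one mode $j$, and their coefficients $\phi$.

- For a terminal mode: $\mathbf e=\frac12$ and $\phi(v)=m_j(v,T)$.
- For a running mode and $D$ of generation $k_0$: $\mathbf e=\frac12\mathbf 1_D$ and $\phi(v)=|D|^{-1}\int_Dm_j(v,t)\,dt$.
- For a running mode and $D$ of generation $k\ge k_0$: $\mathbf e=\frac12L_j\varpi(D)\mathsf h_D$ and $\phi(v)=(L_j\varpi(D)|D|)^{-1}\int m_j(v,t)\mathsf h_D(t)\,dt$.

In each case $|\phi|\le1$, by (2.2) in the third. Enumerate these prices as $(\mathbf e_n)$, adding zeros if there are finitely many. Let $G^n$ be the graphon of the corresponding mode. Every $q\in\mathcal Q$ can then be written
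$$q(u)=\sum_ny_n(u)\,\mathbf e_n\qquad\text{with }y\in\mathcal Y.\tag{2.12}$$

The first two families contribute exactly $\Lambda/2$ to $\sum_n|\mathbf e_n|_0$. In the third, $|\mathbf e|_0=\frac12|\kappa_j|L_j\varpi(D)2^{-k}$ and $|\mathbf e|_1=L_j|\mathbf e|_0$. Over the intervals of generation $k$, Hölder's inequality gives $\sum_D(\varpi(D)2^{-k})^{2/3}\le C2^{-k/3}$. Hence
$$\sum_n|\mathbf e_n|_0\le\frac\Lambda2+C2^{-k_0},\qquad\sum_n|\mathbf e_n|_1^{2/3}<\infty.$$

**Step n°2: Holomorphy.**

We have $\theta'\Lambda/2<\pi\sigma^2/2$. So we can choose $k_0$ and $\epsilon>0$ such that
$$A:=\theta'\sum_n|\mathbf e_n|_0+\epsilon<\frac{\pi\sigma^2}2.$$
Put $b_n=|\mathbf e_n|_1/\epsilon+2^{-n}$. For $y\in\mathcal O_N$, the price $q=\sum_ny_n\mathbf e_n$ satisfies
$$|\mathrm{Im}\,q|_0\le A,\qquad|q|_1\le(4+\theta')\sum_n|\mathbf e_n|_1+\epsilon.\tag{2.13}$$
By Lemma 2.2, the function $h((u,x),y)=a^{\sum_ny_n\mathbf e_n}(0,u,x)$ is $(\theta',b,C)$-holomorphic.

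Apply Proposition 2.8. Every $\mu\in\mathcal M_\lambda$ has label marginal $\lambda$, so $\|\Delta\|_{L^2(\mu)}=\|\Delta\|_{L^2(\lambda)}$. Together with Lemma 2.3 and (2.12), this proves the first assertion.

**Step n°3: Realization by networks.**

Enumerate a countable dense subset of $\mathsf B$. Let $\beta(\mu)$ be its first element whose error is at most twice the bound just obtained. The map $\beta$ is bounded and $\rho$-measurable.

A sequence of bounded continuous features generates the Borel $\sigma$-field of $\mathcal M_\lambda$. By martingale convergence, $\mathbb E_\rho[\beta\,|\,\Phi_J]\to\beta$ in $L^4(\rho)$. Moreover, $\tanh$ networks are dense in $L^4$ of any finite measure on a Euclidean space [10, Theorem 1]. We can therefore approximate each $\beta_k$ by some $\mathcal B_k\circ\Phi_J$ in $L^4(\rho)$, and each $T_k$ by some $\mathcal T_k$ in $L^4\big(\int\mu\,\rho(d\mu)\big)$. By the Cauchy–Schwarz inequality, the products converge in $L^2(\rho(d\mu)\mu(du,dx))$. Hence $\mathcal E_r(\rho)\le Cr^{-\gamma}$. ∎

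## 3 Sharpness of the rates

### 3.1 The binary model

Let $\mathsf N$ be the standard normal distribution function, and set
$$\ell(x)=\frac12\log\frac{\mathsf N\big(x/(\sigma\sqrt T)\big)}{\mathsf N\big(-x/(\sigma\sqrt T)\big)}.$$
This is an odd increasing diffeomorphism of $\mathbb R$. For $x>0$, we have $\epsilon_x:=e^{-2\ell(x)}\le e^{-x^2/(2\sigma^2T)}$.

In the binary model a price is a number $q\in[-1,1]$. With $\vartheta=\Lambda q/\sigma^2=\pi q/\theta$, one finds $Z^q(0,x)=\cosh(\ell(x)-\vartheta)/\cosh\ell(x)$. From this and (2.4),
$$a^q(0,x)=\sigma^2\ell'(x)\big[\tanh(\ell(x)-\vartheta)-\tanh\ell(x)\big],\qquad\mathbb E[\mathrm{sgn}\,X_T\,|\,X_0=x]=\tanh(\ell(x)-\vartheta).\tag{3.1}$$

We use two consequences. First, an agent started at $\pm x$ has mean terminal sign $\pm1+O(\epsilon_x)$, whatever its price. Second, for $\zeta>0$,
$$\int_{\mathbb R}a^q(0,x)\,e^{\mathrm i\zeta\ell(x)}dx=\frac{\mathrm i\pi\sigma^2}{\sinh(\pi\zeta/2)}\big(e^{\mathrm i\zeta\vartheta}-1\big).\tag{3.2}$$
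To see this, take $\ell$ as the variable, integrate by parts, and use $\int e^{\mathrm i\zeta\ell}\cosh^{-2}\ell\,d\ell=\pi\zeta/\sinh(\pi\zeta/2)$. Restricting the integral in (3.2) to $[-n,n]$ changes it by $O(\epsilon_n)$, uniformly in $\zeta$ and $q$.

### 3.2 Data generation

Consider a test with frequency $\omega$ and matrix $M$. Its *$n$-th power* has frequency $n\omega$, product weights, and entries $\frac1n\sum_{i=1}^ns_{k_il_i}$. This is again a test, and its matrix is $M^{\otimes n}$.

Fix a sequence $(\mathsf t_m)_{m\ge0}$ that is dense among the tests of each size. Write each integer $n\ge2$ as $2^m$ times an odd number. The *test of level $n$* is the $n$-th power of $\mathsf t_m$. We denote its data by $\omega_n,\lambda_k,\rho_l,\xi_k,\phi_l,s_{kl}$, omitting the index $n$ in all but the first.

Let $u_n=1-1/n$ and $I_n=[u_n,u_{n+1})$ for $n\ge1$. For $n\ge2$, split $I_n$ into intervals $I_{n,k}$ of lengths $\lambda_k|I_n|$. Define
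$$G^\star(u,v)=G^\star(v,u)=\tfrac12\big(1+\xi_k(v/u_n)\big)\qquad\text{for }u\in I_{n,k},\ v<u_n,$$
and $G^\star=\frac12$ elsewhere.

Let $\mu_{n,l}\in\mathcal M_\lambda$ have the conditional laws
$$\mu_{n,l}^v=\begin{cases}\frac{1+\phi_l(v/u_n)}2\,\delta_n+\frac{1-\phi_l(v/u_n)}2\,\delta_{-n},&v<u_n,\\[2pt]\text{uniform on }[-n,n],&v\in I_n,\\[2pt]\frac12(\delta_n+\delta_{-n}),&v\ge u_{n+1}.\end{cases}$$
The labels below $u_n$ impose a prescribed price on the labels in $I_n$, whose own initial law does not depend on $l$. Finally, set
$$\rho^\star=\sum_{n\ge2}\frac1{n(n-1)}\sum_l\rho_l\,\delta_{\mu_{n,l}}.$$

### 3.3 Proof of Theorem 2.6

In view of Theorem 2.5, it suffices to fix $\gamma>\Gamma(\theta)$ and to show that $\mathcal E_r(\rho^\star)\ge r^{-\gamma}$ for all large $r$. By Lemma 2.4, $\mathcal R(\gamma)>\theta$. Hence some test $\mathsf t_m$, with frequency $\omega$ and matrix $M$, satisfies
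$$\log\|M\|_p=\theta\omega+\eta\qquad\text{with }\eta>0.$$
From now on, $n\ge2$ ranges over the odd multiples of $2^m$, so that $\omega_n=n\omega$.

**Step n°1: Recovering $M^{\otimes n}$ from the feedback.**

Let $q$ be any optimal price field for $\mu_{n,l}$. Let $\mathsf m(v)$ be the mean terminal sign of label $v$ under the corresponding control, and put $\bar y_l=\int\mathsf m$. By (3.1), $\mathsf m(v)=\phi_l(v/u_n)+O(\epsilon_n)$ for $v<u_n$, and $\mathsf m(v)=O(\epsilon_n)$ for $v\ge u_{n+1}$. Also $G^\star=\frac12$ on $I_n\times I_n$. Lemma 2.3 therefore gives, for $u\in I_{n,k}$,
$$2q(u)=\bar y_l+\int(2G^\star(u,v)-1)\,\mathsf m(v)\,dv=\bar y_l+u_ns_{kl}+O(\epsilon_n).$$

Take $\zeta=2\theta\omega_n/(\pi u_n)$, so that $\zeta\vartheta=2q\,\omega_n/u_n$. Define the linear forms
$$\mathcal L_k(F)=\frac1{|I_{n,k}|}\int_{I_{n,k}}\int_{-n}^nF(u,x)\,e^{\mathrm i\zeta\ell(x)}\,dx\,du.$$
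Since $\zeta/\sinh(\pi\zeta/2)$ is bounded, (3.2) yields
$$\mathcal L_k\big(\mathfrak a(\cdot,\cdot,\mu_{n,l})\big)=\frac{\mathrm i\pi\sigma^2}{\sinh(\theta\omega_n/u_n)}\big(z_l\,e^{\mathrm i\omega_ns_{kl}}-1\big)+O(\epsilon_n),\qquad|z_l|=1.\tag{3.3}$$

**Step n°2: The rank obstruction.**

Consider an approximation of rank $r$ with finite loss $\mathcal E$, and let $F_l$ be its error at $\mu_{n,l}$. Recall that $|I_n|=1/(n(n+1))$. By the Cauchy–Schwarz inequality,
$$\sum_{k,l}\lambda_k\rho_l\,|\mathcal L_k(F_l)|^2\le\frac{4n^2}{|I_n|}\sum_l\rho_l\|F_l\|^2_{L^2(\mu_{n,l})}\le4n^6\,\mathcal E.$$
Applying the forms $\mathcal L_k$ to the outputs of the approximation at the $\mu_{n,l}$ gives a matrix of rank at most $r$. The term $-1$ in (3.3) has rank one, and the phases $z_l$ do not change singular values. Moreover, $\omega_n/u_n\le(n+2)\omega$. The Eckart–Young theorem now gives
$$2n^3\sqrt{\mathcal E}\ \ge\ 2\pi\sigma^2e^{-(n+2)\theta\omega}\Big(\sum_{k>r+1}\varsigma_k(M^{\otimes n})^2\Big)^{1/2}-C\epsilon_n.\tag{3.4}$$

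**Step n°3: Counting singular values.**

Let $\mathsf H$ be the Shannon entropy of the probability vector $\big(\varsigma_k(M)^p/\|M\|_p^p\big)_k$. It is positive, because $\|M\|_p>1=\|M\|_2$ forces $M$ to have rank at least two.

Under the $n$-fold product of this vector, consider the sequences whose probability lies between $e^{-n\mathsf H-n^{2/3}}$ and $e^{-n\mathsf H+n^{2/3}}$. By Chebyshev's inequality, they carry mass at least $\frac12$ for large $n$. Hence $M^{\otimes n}$ has at least $N_n=\frac12e^{n\mathsf H-n^{2/3}}$ singular values satisfying
$$\varsigma^p\ge\|M\|_p^{pn}\,e^{-n\mathsf H-n^{2/3}}.$$

Given a large $r$, take the smallest $n$ in our progression with $N_n\ge2(r+1)$. Then $n\mathsf H=\log r+o(n)$. Since $2/p-1=\gamma$,
$$\sum_{k>r+1}\varsigma_k(M^{\otimes n})^2\ge\|M\|_p^{2n}\,e^{-\gamma n\mathsf H-o(n)}=e^{2n(\theta\omega+\eta)-o(n)}\,r^{-\gamma}.$$
Insert this into (3.4). The term $\epsilon_n\le e^{-cn^2}$ is negligible, so $\mathcal E\ge e^{2n\eta-o(n)}r^{-\gamma}\ge r^{-\gamma}$ for large $r$. ∎

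**Remark 3.1.** Replace $\mathrm{sgn}$ by a smooth function, bounded by $1$, that agrees with it outside $[-\epsilon_n/n,\epsilon_n/n]$. This changes both quantities in (3.1) by $O(\epsilon_n/n)$, so (3.3) still holds. Thus, for each large $r$, the lower bound holds for some smooth $\psi$. The constant in Theorem 2.5 does not depend on the terminal $\psi$, so its exponent is also optimal uniformly over smooth data.

### 3.4 Label classes and features

**Proposition 3.2.** *Consider the binary model, at any noise level.*

1. *For each $n\ge2$, there are a graphon and a training measure with the following property. Every approximation of $\mathfrak a$ that depends on $u$ only through a fixed partition of $I$ into $n$ Borel classes has loss at least $c/\log n$.*
2. *For each $J\ge1$, there is a graphon such that, for all bounded Borel features and every function $B$,*
$$\sup_{\mu\in\mathcal M_\lambda}|\mathcal V(\mu)-B(\Phi_J(\mu))|\ge cJ^{-1/2}.$$

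*Proof.* Split $[0,\frac12)$ into equal intervals $D_1,\dots,D_N$. Split $[\frac12,1]$ into $2^N$ equal intervals $D'_\xi$, indexed by $\xi\in\{\pm1\}^N$. Let $G=(1+\xi_i)/2$ on $D_\xi'\times D_i$ and on its transpose, and $G=\frac12$ elsewhere. Below, $\xi$ is uniformly distributed, and $x_0$ is chosen large in terms of $N$.

(1) Take $N=\lceil2\log_2n\rceil$. Draw $\phi$ uniformly from $\{\pm1\}^N$. Start the labels of $D_i$ at $x_0\phi_i$, and the labels of $[\frac12,1]$ at $0$. On $D'_\xi$,
$$2q=\bar y(\phi)+\frac{\xi\cdot\phi}{2N}+O(\epsilon_{x_0}).$$
By (3.1), $a^q(0,0)$ is a bi-Lipschitz function of $q\in[-1,1]$.

Let $Y$ be the class of a uniform label in $[\frac12,1]$, and let $\xi$ be the index of its interval. After averaging over $\phi$, the loss is at least
$$\frac c{N^2}\sum_i\mathbb E\,\mathrm{Var}(\xi_i\,|\,Y)-C\epsilon_{x_0}.$$
The binary entropy $\mathsf H_2$, in bits, satisfies $\mathsf H_2(t)^2\le4t(1-t)$. Jensen's inequality and subadditivity of entropy then give
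$$\frac1N\sum_i\mathbb E\,\mathrm{Var}(\xi_i\,|\,Y)\ge\Big(\frac1N\sum_i\mathsf H_2(\xi_i\,|\,Y)\Big)^2\ge\Big(1-\frac{\log_2n}N\Big)^2\ge\frac14.$$
So the loss is at least $c/N$.

(2) Take $N=2J+2$. For $\mathsf m:I\to[-1,1]$, let $\mu_{\mathsf m}$ give label $v$ the states $\pm x_0$ with probabilities $(1\pm\mathsf m(v))/2$. Then
$$\mathcal V(\mu_{\mathsf m})=\frac\Lambda2\iint G(u,v)\,\mathsf m(u)\,\mathsf m(v)\,du\,dv+O(\epsilon_{x_0}).$$
The upper bound follows by taking $\alpha=0$, and the lower bound from (3.1).

For $\phi\in[-1,1]^N$, let $\mathsf m_\pm$ equal $\pm\phi_i$ on $D_i$ and $\mathrm{sgn}(\xi\cdot\phi)$ on $D'_\xi$. The conditions $\Phi_J(\mu_{\mathsf m_+})=\Phi_J(\mu_{\mathsf m_-})$ and $\sum_i\phi_i=0$ are $J+1$ homogeneous linear equations in $\phi$. Take an extreme point of their solution set in the cube. At least $N/2$ of its coordinates equal $\pm1$. By Khintchine's inequality,
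$$\mathcal V(\mu_{\mathsf m_+})-\mathcal V(\mu_{\mathsf m_-})=\frac\Lambda{4N}\,\mathbb E|\xi\cdot\phi|+O(\epsilon_{x_0})\ge cN^{-1/2}.$$
Since $B\circ\Phi_J$ takes the same value at these two measures, the claim follows. ∎

## 4 Application to optimal control of non exchangeable systems

Theorem 2.5 leaves the number of features unrestricted. Without convexity, the optimal feedback may jump as $\mu$ varies. We therefore measure the effect of the features by the cost.

**Theorem 4.1.** *Let $\gamma$ be as in Theorem 2.5. For all graphons and all $J\ge1$, there are bounded Borel features $\varphi_1,\dots,\varphi_J$ with the following properties.*

1. *There is a piecewise constant map $B_0:\mathbb R^J\to\mathbb R$ such that*
$$\sup_{\mu\in\mathcal M_\lambda}|\mathcal V(\mu)-B_0(\Phi_J(\mu))|\le CJ^{-\gamma/2}.$$
2. *Suppose that the terminal data are smooth. For every $r\ge1$, there are bounded Borel trunks $T_k(t,u,x)$ and piecewise constant maps $B_k$ such that the control*
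$$\hat\alpha_t=\sum_{k=1}^rT_k(t,U,X_t)\,B_k(\Phi_J(\mu))$$
*satisfies, for every $\mu\in\mathcal M_\lambda$,*
$$\mathcal J(\mu,\hat\alpha)\le\mathcal V(\mu)+C\big(J^{-\gamma/2}+r^{-\gamma/2}\big).$$

*Proof.* Let $\mathcal C(\mu,q)$ be the cost of the feedback $a^{q(U)}$ started from $\mu$. By Lemma 2.3, $\mathcal V(\mu)=\min_{q\in\mathcal Q}\mathcal C(\mu,q)$.

**Step n°1: Comparing two initial laws.**

For two prices $q,q'$, define
$$\Theta(u,x;q,q')=-\sigma^2\log Z^q(0,u,x)+\frac{\mathbb E\big[(S^{q'}-S^q)\,e^{-S^q/\sigma^2}\big]}{Z^q(0,u,x)},$$
where the functionals are evaluated at $(u,x+\sigma W)$. For real prices, (2.4) shows that $\Theta$ is the expected cost of an agent who uses $a^q$ and pays the price $q'$.

Let $q\in\mathcal Q$ and $\mu,\mu'\in\mathcal M_\lambda$, and write $P=P^q_\mu$ and $P'=P^q_{\mu'}$. By the symmetry of $\mathcal K$,
$$\frac12\iint\mathcal K\,dP\,dP-\frac12\iint\mathcal K\,dP'dP'=\iint\mathcal K\;d\Big(\frac{P+P'}2\Big)\,d(P-P').$$
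The field $q'$ generated by $(P+P')/2$ belongs to $\mathcal Q$, by Lemma 2.3 and convexity. Hence (2.3) gives
$$\mathcal C(\mu,q)-\mathcal C(\mu',q)=\int\Theta\big(u,x;q(u),q'(u)\big)\,(\mu-\mu')(du,dx).\tag{4.1}$$

**Step n°2: Choice of the features.**

Expand $q$ and $q'$ as in (2.12), and interlace the two sequences of coordinates. By (2.13) and Lemma 2.2, $\Theta$ is $(\theta',\tilde b,C)$-holomorphic, where $\tilde b$ repeats each $b_n$ twice. The logarithm causes no difficulty, because $\mathrm{Re}\,Z^q\ge C^{-1}$.

Let $\varphi_1,\dots,\varphi_J$ be the functions given by Proposition 2.8 at rank $J$, and let $\varepsilon=CJ^{-\gamma/2}$ be the corresponding error bound. Both $\mu$ and $\mu'$ have label marginal $\lambda$, so (4.1) yields
$$\sup_{q\in\mathcal Q}|\mathcal C(\mu,q)-\mathcal C(\mu',q)|\le2\varepsilon+\sup_{\beta\in\mathsf B}|\beta|\;|\Phi_J(\mu)-\Phi_J(\mu')|.$$

Partition $\mathbb R^J$ into equal cubes, so small that the last term is at most $\varepsilon$ within each cube. Only finitely many of them meet $\Phi_J(\mathcal M_\lambda)$. For each of these, choose a law $\mu'$ whose features lie in it, and an optimal field $q^\ast$ for $\mu'$. If the features of $\mu$ lie in the same cube, then
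$$|\mathcal V(\mu)-\mathcal V(\mu')|\le3\varepsilon,\qquad\mathcal C(\mu,q^\ast)\le\mathcal V(\mu)+6\varepsilon.\tag{4.2}$$
Setting $B_0=\mathcal V(\mu')$ on that cube proves (1).

**Step n°3: Choice of the trunks.**

With smooth terminal data, Lemma 2.2 bounds $a^q$ uniformly in $t$. We can therefore apply Proposition 2.8 with $z=(u,t,x)$. On each cube, let $(B_k)$ be the coefficients associated with $q^\ast$. Write $a=a^{q^\ast(u)}$ and $\hat a=\sum_kB_kT_k$. Then
$$|\hat a-a|\le\Delta(u),\qquad\|\Delta\|_{L^2(\lambda)}\le Cr^{-\gamma/2}.$$

By Girsanov's theorem, the bounded drift $\hat a$ defines a law $\hat P$, and
$$H(\hat P\,|\,P^{q^\ast}_\mu)\le\frac T{2\sigma^2}\|\Delta\|^2_{L^2(\lambda)}.$$
By Pinsker's inequality, the two laws are within $Cr^{-\gamma/2}$ in total variation. The functionals $S^0$, $\mathcal K$ and $\int_0^T|a|^2dt$ are bounded by $C$. In addition,
$$\mathbb E^{\hat P}\int_0^T\big||\hat a|^2-|a|^2\big|\,dt\le C\big(\|\Delta\|_{L^2(\lambda)}+\|\Delta\|^2_{L^2(\lambda)}\big).$$
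It follows that $\mathcal J(\mu,\hat\alpha)\le\mathcal C(\mu,q^\ast)+Cr^{-\gamma/2}$. Together with (4.2), this proves (2). ∎

**Remark 4.2.** The control $\hat\alpha$ reads the features only once, at time $0$. The features are continuous when $f$, $g$ and the $\psi_j$ are. They couple the label with the state, unlike the moments used in the experiments of [16].

For $\theta>1$, the rate $J^{-1/2}$ for the value function is optimal, by Proposition 3.2. We do not claim that this rate is optimal for $\theta<1$, or that the cost bound in (2) is optimal. Interactions through the drift, and unbounded interactions such as those of linear-quadratic models, fall outside Assumption 2.1.

## Appendix A. Analysis of the exponent

We prove Lemma 2.4.

**Step n°1: Convexity and endpoints.**

Every test has $\|M\|_2=1$. By Hölder's inequality, $\log\|M\|_p$ is a convex function of $1/p=(1+\gamma)/2$. So $\mathcal R$ is convex and lower semicontinuous, with $\mathcal R(0)=0$.

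The matrix $(\sqrt{\lambda_k\rho_l})$ has trace norm $1$, and entrywise multiplication by $s$ does not increase the trace norm. Expanding the exponential gives $\|M\|_1\le e^\omega$. Hence $\mathcal R(1)\le1$.

The test with $s=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and uniform weights has singular values $|\cos\omega|$ and $|\sin\omega|$. This gives the middle inequality in (2.6). Letting $\omega\to0$ at $\gamma=1$ gives $\mathcal R(1)=1$.

For this test with $\omega=\frac12$, the derivative of $\gamma\mapsto\omega^{-1}\log\|M\|_p$ at $0$ is the entropy of $(\cos^2\frac12,\sin^2\frac12)$. This entropy exceeds $0.539$. Convexity then gives the first inequality in (2.6). It follows that $\mathcal R$ is continuous and strictly increasing on $[0,1]$.

Finally, the $N\times N$ identity matrix belongs to $\mathcal S$: take for $\xi_k=\phi_k$ the Rademacher functions. With $\omega=\pi$ and uniform weights, $M$ has the singular value $2/N$ with multiplicity at least $N-1$. For $p<1$, we get $\|M\|_p\to\infty$ as $N\to\infty$. Hence $\mathcal R(\gamma)=\infty$ for $\gamma>1$.

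**Step n°2: The upper bound in (2.6).**

We follow the argument that [2] gives for the von Neumann entropy. Let $1<p<2$, and regard $M$ as a function of $\omega$. At $\omega=0$ we have $\|M\|_p=1$. The derivative $\dot M$ is an average of matrices $\mathrm iDMD'$, where $D$ and $D'$ are real diagonal contractions.

Let $M=V\mathsf\Sigma V'^*$ be a reduced singular value decomposition. Then
$$\frac d{d\omega}\|M\|_p^p=p\,\mathrm{Re}\,\mathrm{tr}\big(V'\mathsf\Sigma^{p-1}V^*\dot M\big).$$
The matrices $\mathsf D=V^*DV$ and $\mathsf D'=V'^*D'V'$ are Hermitian contractions. The contribution of $\mathrm iDMD'$ to the derivative is
$$-p\sum_{j,k}\varsigma_j^{p-1}\varsigma_k\,\mathrm{Im}(\mathsf D_{jk}\mathsf D'_{kj}).$$
The imaginary part is antisymmetric in $(j,k)$. Moreover, with $w=\frac p2|\log(\varsigma_j/\varsigma_k)|$,
$$|\varsigma_j^{p-1}\varsigma_k-\varsigma_k^{p-1}\varsigma_j|=\frac{\sinh\gamma w}{\cosh w}\,(\varsigma_j^p+\varsigma_k^p).$$
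The numbers $|\mathsf D_{jk}\mathsf D'_{kj}|$ have row and column sums at most $1$, by the Cauchy–Schwarz inequality.

Let $\bar{\mathcal R}$ denote the right-hand side of (2.6). These facts give $\frac d{d\omega}\|M\|_p^p\le p\,\bar{\mathcal R}\,\|M\|_p^p$. Therefore $\|M\|_p\le e^{\bar{\mathcal R}\omega}$. ∎

## Appendix B. Results on the control problem

### B.1 Proof of Lemma 2.2

We have $|S_t^q|\le C+|q|_0$ and $|\mathrm{Im}\,S_t^q|\le|\mathrm{Im}\,q|_0\le A$. Hence $\mathrm{Re}\,e^{-S^q_t/\sigma^2}\ge c\cos(A/\sigma^2)>0$. This gives the bounds on $Z^q$.

Let $F(s,x)=f(u,x)+T^{-1}\sum_{j\text{ running}}\kappa_jq_j(s)\psi_j(x)$, and write $\mathrm x_s=x+\sigma(W_s-W_t)$. Split a displacement of $x$ according to
$$1=\frac{T-s}{T-t}+\frac{s-t}{T-t},$$
and absorb the second part into $W$ by the Cameron–Martin formula. Differentiating gives
$$\nabla_xZ^q=\mathbb E\Big[e^{-S_t^q/\sigma^2}\Big(\frac{W_T-W_t}{\sigma(T-t)}-\frac1{\sigma^2}\int_t^T\frac{T-s}{T-t}\,\nabla F(s,\mathrm x_s)\,ds\Big)\Big].$$
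By Bessel's inequality, the first term has norm at most $C(T-t)^{-1/2}$, independently of $d$. The second has norm at most $C(1+|q|_1)$. With smooth terminal data, differentiating directly under the expectation gives $|\nabla_xZ^q|\le C$.

Continuity and holomorphy in $q$ follow from these formulas, since $S_t^q$ and $F$ are affine in $q$. ∎

### B.2 Proof of Lemma 2.3

We use two classical facts [6, 13].

- Suppose that $P$ has initial law $\mu$ and finite entropy relative to $\mathbb W_\mu$. Then $dX_t=\bar\alpha_t\,dt+\sigma\,d\bar W_t$ in the filtration of $(U,X)$, for a Brownian motion $\bar W$, and $\sigma^2H(P\,|\,\mathbb W_\mu)=\frac12\mathbb E\int_0^T|\bar\alpha_t|^2dt$.
- The law of $(U,X)$ under a control $\alpha$ has finite entropy, and $\bar\alpha_t=\mathbb E[\alpha_t\,|\,U,X_{[0,t]}]$.

**Step n°1: Gibbs laws.**

Let $q$ be any real Borel price field that is continuous in $t$ and satisfies $|q_j|\le1$. Define $P_\mu^q$ by the bounded density in (2.4). By the Markov property, its density process is
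$$e^{-(S^q_0-S^q_t)/\sigma^2}\,\frac{Z^q(t,U,X_t)}{Z^q(0,U,X_0)},\qquad q=q(U).$$
The potential $F$ is bounded, continuous, and Lipschitz in $x$. Hence $Z^q$ is $C^{1,2}$ for $t<T$. Itô's formula and Girsanov's theorem identify the drift as $a^{q(U)}$, and the first fact gives the energy identity in (2.4).

Itô's formula for $\psi_j(X_t)$, conditionally on $U=v$, gives (2.2). This proves part 1 for all such fields.

**Step n°2: Optimal controls.**

For laws $P$ with initial law $\mu$, set
$$\mathcal F(P)=\sigma^2H(P\,|\,\mathbb W_\mu)+\int S^0dP+\frac12\iint\mathcal K\,dP\,dP.$$
If $P$ is the law of $(U,X)$ under $\alpha$, then $\mathcal J(\mu,\alpha)\ge\mathcal F(P)$. Equality holds if and only if $\alpha=\bar\alpha$.

A minimizing sequence $(P_n)$ for $\mathcal F$ has bounded entropy, so its densities are uniformly integrable. Along a subsequence they converge weakly in $L^1(\mathbb W_\mu)$, and the limit has initial law $\mu$. The functions $\int\mathcal K\,dP_n$ converge pointwise and boundedly. By uniform integrability, the quadratic term converges too. Entropy is lower semicontinuous, so a minimizer exists.

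Let $P^\ast$ be any minimizer, and let $q$ be the field it generates. Compare $P^\ast$ with $(1-\epsilon)P^\ast+\epsilon P$, use the convexity of entropy, and let $\epsilon\to0$. By (2.3), $P^\ast$ minimizes
$$P\longmapsto\sigma^2H(P\,|\,\mathbb W_\mu)+\int S^{q(U)}dP=\sigma^2H(P\,|\,P_\mu^q)+\text{const}.$$
Hence $P^\ast=P^q_\mu$, and $q\in\mathcal Q$ by Step n°1.

The feedback $a^{q(U)}$ has cost $\mathcal F(P^\ast)$, so it is optimal. Conversely, the law of any optimal control minimizes $\mathcal F$, and the equality case gives $\alpha=\bar\alpha=a^{q(U)}$. ∎

## References

[1] S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250.

[2] A. M. Childs, D. W. Leung, F. Verstraete and G. Vidal. Asymptotic entanglement capacity of the Ising and anisotropic Heisenberg interactions. *Quantum Inf. Comput.* 3, 2003.

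[3] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36, 2016.

[4] A. Cohen, R. DeVore and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.* 9, 2011.

[5] D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.* 22, 2012.

[6] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Inform. Sci. 69, Springer, 1985.

[7] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[8] S. Gao and P. E. Caines. Subspace decomposition for graphon LQR: applications to VLSNs of harmonic oscillators. arXiv:2004.00677.

[9] S. Gao, P. E. Caines and M. Huang. LQG graphon mean field games: analysis via graphon invariant subspaces. arXiv:2004.00679.

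[10] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

[11] O. Klopp and F. Noskov. Low-rank graphon estimation: theory and applications to graphon games. arXiv:2503.09299.

[12] S. Lanthaler, S. Mishra and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6, 2022.

[13] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*, 2nd ed., Chapter 7. Springer, 2001.

[14] L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3, 2021.

[15] N. Masuda and B. M. Eldo. Spectral dimension reduction of dynamical systems on graphons. arXiv:2611.23238.

[16] S. Mekkaoui, H. Pham and X. Warin. Learning operators on labelled conditional distributions with applications to mean field control of non exchangeable systems. arXiv:2603.21683.

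[17] H. Pham and X. Warin. Mean-field neural networks: learning mappings on Wasserstein space. *Neural Networks* 168, 2023.

[18] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40, 2011.

[19] M. Udell and A. Townsend. Why are big data matrices approximately low rank? *SIAM J. Math. Data Sci.* 1, 2019.

[20] W. Xu, J. Han and R. Lai. Self-supervised amortized neural operators for optimal control: scaling laws and applications. arXiv:2512.24897.
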